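# Adding Stochastic Bandits: Combining Algorithms with Constant Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to run $N$ stochastic bandit algorithms side by side when only the sum of their rewards is observed. The algorithms are black boxes, required only to ignore constant shifts of the rewards. Our combiner manufactures for each of them a reward sequence under which it behaves exactly as it would alone. On every instance, the regret is at most a universal constant times the sum of their actual regrets, plus a start-up term that is unavoidable in general. Thus logarithmic regret is preserved, and minimax regret is additive up to a constant when the noise dominates the signal. We then choose among candidate algorithms with putative regret $C_k\sqrt t$ per component. If candidate $J$ is well-specified, we obtain regret $\tilde O((NC_J+C_J^2)\sqrt T)$, and we show that both terms are necessary. Black-box model selection therefore attains the oracle rate as soon as $N\ge C_J$.

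## 1 Introduction

This paper studies the cost of building one bandit algorithm out of many. Cutkosky, Das and Purohit [1] consider base algorithms with putative regret bounds such as $C_k\sqrt t$, at least one of which, with unknown index $J$, is valid. Suppressing the number of algorithms, their combiner and those of [2–4] guarantee
$$\mathrm{Regret}\le \tilde O\big(C_J^2\sqrt T\big). \tag{1}$$
The square cannot be removed in general [5–7]. Two questions close [1]. One is whether a combiner can retain logarithmic regret on benign instances. The other is whether any bandit setting lets algorithms be combined as cheaply as under full information.

Under full information, a cheap way to combine algorithms is to add their actions [8]. With bandit feedback only the total reward is then seen, and no algorithm gets the feedback it expects. Rumi et al. [9] point out this obstacle and avoid it by sampling one algorithm per round.

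We overcome the obstacle for stochastic rewards. In each round we choose one action from each of $N$ arbitrary sets and observe a noisy value of $r_1(x_1)+\dots+r_N(x_N)$. Let $\mathrm{Reg}_i(T)$ be the regret that algorithm $\mathcal A_i$ would suffer on $r_i$ alone. For a universal constant $c$, we obtain
$$\mathbb E[\mathrm{Regret}]\le c\sum_{i=1}^N\mathbb E[\mathrm{Reg}_i(T)]+\text{start-up term}. \tag{2}$$
The combiner needs neither regret bounds nor the horizon, and never restarts an algorithm. Apart from the start-up term, one number per round is worth as much as $N$ separate observations. Letting the algorithms take turns would instead lose a factor $\sqrt N$ at square-root rates.

Addition also makes selection cheap. Suppose candidate $k$ supplies an algorithm for every component, each with putative bound $C_k\sqrt t$. Applying [1] to these teams of algorithms gives $NC_J^2\sqrt T$. We obtain
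$$\mathbb E[\mathrm{Regret}]\le\tilde O\big((NC_J+C_J^2)\sqrt T\big). \tag{3}$$
The first term is the regret of an oracle that knows $J$. The penalty (1) is paid only once, however many components there are. Bounds (2) and (3) answer the two questions of [1] positively for additive problems.

Additive rewards have been studied one function class at a time: finite components in [10, 11], Gaussian processes in [12], and Hölder functions in [13]. In particular, [11] obtains logarithmic regret for finite components. We know of no earlier black-box result.

The closest techniques are simultaneous perturbation [14] and the Doubler reduction for dueling bandits [15], which compares an algorithm with its own past actions. We use both ideas. Their direct combination needs algorithms that tolerate extra noise, whose variance may be of order $N$. It also restarts them, which turns $\log T$ into $\log^2T$. We avoid these losses by exact simulation.

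Our sampling lemmas belong to the tradition of Bernoulli factories [16, 17], Poisson estimators [18] and rejection kernels [19]. Our control of interference resembles conflict estimation in multiple-access channels [20]. The proof of (3) uses the principle that testing can be cheaper than learning [21, 22], together with Levin's multi-scale sampling (see [23]).

Section 2 fixes the model, and Sections 3 and 4 present (2). Section 5 presents (3). Section 6 gives applications and lower bounds. Full proofs are in the appendices.

## 2 Problem Setup

Component $i\in[N]$ has an action set $X_i$ and an unknown mean reward $r_i:X_i\to\mathbb R$. Its gaps $\Delta_i(x)=\sup r_i-r_i(x)$ lie in $[0,1]$. For a distribution $q$ on $X_i$, we write $r_i(q)$ and $\Delta_i(q)$ for the means under $q$. In round $t$ we play $(x_{1,t},\dots,x_{N,t})$ and observe only
$$\hat r_t=\sum_{i=1}^N r_i(x_{i,t})+\eta_t .$$
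The regret is $\mathrm{Regret}=\sum_{t\le T}\sum_i\Delta_i(x_{i,t})$.

Our upper bounds hold under either of two noise models:

* **Additive noise.** The $\eta_t$ are i.i.d. from an unknown law with variance at most 1.
* **Bounded rewards,** as in [1]. We have $\hat r_t\in[0,1]$, and $\eta_t$ has conditional mean zero.

Our lower bounds use standard Gaussian noise.

The signal-to-noise ratio $B=\sum_i\sup_x\Delta_i(x)^2$ is unknown to the combiner. With bounded rewards $B\le1$, because the ranges of the $r_i$ sum to at most 1. After rescaling, $B\le1$ also holds when each component contributes independent noise with standard deviation at least its range. In general $B$ can be as large as $N$.

The letter $c$ denotes universal constants that may change from line to line, and $\|V\|_p=(\mathbb E|V|^p)^{1/p}$.

### 2.1 Assumptions

A base algorithm $\mathcal A_i$ maps a random seed and its past rewards to an action in $X_i$. In a *solo run* it receives $r_i(x_t)$ plus independent standard Gaussian noise. We write $\mathrm{Reg}_i(n)=\sum_{t\le n}\Delta_i(x_t)$ for the regret of this run. The solo run has the noise level of the whole sum, since that noise would remain even if all other components were known.

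Our only assumption is that each base algorithm is **shift-invariant**: for every seed, adding one constant to all its rewards leaves its actions unchanged. UCB and successive elimination are examples. Any algorithm whose guarantee holds for all shifts of $r_i$ can be made shift-invariant. It suffices to spend one extra round and subtract that round's reward from all later ones.

Some such assumption is needed, because a component with a single action of unknown reward shifts all the others. For two arms, knowing the gap and the optimal mean permits bounded regret, while knowing only the gap does not [24].

## 3 Emulation from a Summed Reward

The plan is to give each algorithm rewards that it cannot distinguish from those of a solo run. There are three obstacles.

The first is interference. Suppose each component has two actions whose mean rewards differ by $d_i$, and plays them over two rounds in a random order $\xi_i=\pm1$. The difference of the two observations is $Y=\sum_i\xi_id_i+\text{noise}$. The estimate $\xi_iY$ is unbiased for $d_i$, but its law depends on the other components. Under additive noise, however,
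$$\frac{\mathbb E[\xi_i\sin\lambda Y]}{\mathbb E[\cos\lambda Y]}=\tan(\lambda d_i) \tag{4}$$
for small $\lambda$, whatever the others do. From (4) we build a *comparison block* (Lemma 10). It hands every component a random sign with mean exactly $\kappa d_i$, where $\kappa$ is universal. If interference is strong, the block splits the components into groups, and those waiting for their turn play an *idle action*.

The second obstacle is that the algorithms expect Gaussian rewards. A rejection sampler turns a constant expected number of signs into an exact Gaussian (Lemma 11).

The third is that we can measure only differences. Comparing against a fixed action would cost linear regret. We therefore compare an algorithm's action $x_t$ with a draw from its own past. The *replay distribution* $q_t$ puts mass $2s/(t(t+1))$ on $x_s$ for $s\le t$, and $q_0=q_1$. Under these weights each action is replayed only $O(1)$ times in expectation.

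Accumulating the comparisons recovers $r(x_t)-r(x_1)$, with a correlated error
$$\zeta_t=\frac16\Big(e_t+\sum_{s<t}\frac{2e_s}{s+1}\Big),\qquad e_1,e_2,\dots\text{ i.i.d. } \mathcal N(0,1).$$
We repair the correlation by adding an independent centered Gaussian sequence $w$ with
$$\mathrm{Cov}(w_s,w_t)=1+\mathbf 1\{s=t\}-\mathrm{Cov}(\zeta_s,\zeta_t). \tag{5}$$
Hardy's inequality shows that such a sequence exists. The total error is then white noise plus one random constant, which the algorithm ignores.

> **Algorithm 1: Additive Combiner**
>
> Each component has an *emulator* with its own copy of $w$. At its step $t=1,2,\dots$, the emulator does the following.
> 1. Get $x_t$ from the base algorithm.
> 2. Read signs, one per block, until the sampler of Lemma 11 outputs a value $G_t$.
> 3. Give the base algorithm the reward $y_t=G_t+\sum_{s<t}\frac{2G_s}{s+1}+w_t$.
>
> In block $b=1,2,\dots$, the combiner does the following.
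> 1. For each $i$, let $t_i(b)$ be the current step of emulator $i$ and $x_i^{(b)}$ its current action. Draw $x_i'$ from that emulator's $q_{t_i(b)-1}$.
> 2. Draw $b'$ uniformly from the integers in $(b/2,b]$. Set the idle actions $z_i=x_i^{(b')}$.
> 3. Run the comparison block on $(x_i^{(b)},x_i',z_i)_{i\le N}$. Pass the $i$th sign to emulator $i$.

**Theorem 1.** *Let $\mathcal A_1,\dots,\mathcal A_N$ be shift-invariant. Under Algorithm 1, the actions proposed by each $\mathcal A_i$ have exactly the law of a solo run. Define*
$$R_T=\sum_i\mathbb E[\mathrm{Reg}_i(T)],\qquad Q_T=\sum_{k=0}^{\lceil\log_2T\rceil}2^{-k}\Big(\sum_i\big\|\mathrm{Reg}_i(\min\{2^k,T\})\big\|_2\Big)^2 .$$
*Then, for every instance and every $T$,*
$$\mathbb E[\mathrm{Regret}]\le c\,R_T+c\min\{B R_T,\;Q_T\}.$$
*In particular, $\mathbb E[\mathrm{Regret}]\le cR_T$ whenever $B\le 1$.*

The constant is large, and we have not tried to reduce it. The next corollary shows that the start-up term $Q_T$ is of lower order at the usual rates.

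**Corollary 2.** *Suppose $\|\mathrm{Reg}_i(n)\|_2\le C_in^{\alpha_i}$ for $n\le T$, with $\alpha_i\in[\frac12,1]$. Let $R=\sum_iC_iT^{\alpha_i}$. Then, for any $B$,*
$$\mathbb E[\mathrm{Regret}]\le c\big(R+R^2\log(2T)/T\big).$$

Indeed, $\sum_i\|\mathrm{Reg}_i(n)\|_2\le R\sqrt{n/T}$, so every term of $Q_T$ is at most $R^2/T$.

*Proof sketch of Theorem 1.* The law of a sign is determined by its mean, so each emulator can be analyzed in isolation. Each proposed action is played or replayed $O(1)$ times in expectation, which costs $cR_T$. What remains is idling. A block lasts $O(1+\sum_id_i^2)$ rounds on average. The sum $\sum_i d_i^2$ is bounded both by $B$ and by the total gap of the actions being compared. These two bounds give the two terms in the minimum. ∎

## 4 Gap-Dependent Regret Bounds

Theorem 1 involves actual regrets, so one run of the combiner inherits worst-case and instance-dependent guarantees together.

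**Corollary 3.** *Suppose that, on the given instance, $\mathbb E[\mathrm{Reg}_i(n)]\le A_i\log(2n)$ for all $n$. Let $A=\sum_iA_i$. Then $\mathbb E[\mathrm{Regret}]\le c(1+B)A\log(2T)$. If the same bounds hold for $\|\mathrm{Reg}_i(n)\|_2$, then*
$$\mathbb E[\mathrm{Regret}]\le c\big(A\log(2T)+A^2\big).$$

The second claim holds because $Q_T\le A^2\sum_k2^{-k}(k+1)^2$.

## 5 Choosing Among Base Algorithms

Now suppose there are $M$ candidates, with known constants $1\le C_1\le\dots\le C_M$. Candidate $k$ supplies a shift-invariant algorithm $\mathcal A_{k,i}$ for each component $i$. Put $\delta=(2NT)^{-3}$ and $\ell=\log(1/\delta)$.

Candidate $J$ is *well-specified* if, for each $i$ and each $n\le T$, a solo run of $\mathcal A_{J,i}$ has regret at most $C_J\sqrt n$ at time $n$ with probability at least $1-\delta$. This covers a bound $Cn^\alpha$ with $\alpha>\frac12$, by taking $C_J=CT^{\alpha-1/2}$. The other candidates may behave arbitrarily.

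As in [1], a short run of a well-specified algorithm bounds the optimal reward from above. We use the cheapest surviving candidate everywhere and audit it on a few random components. A large total gap comes either from many small gaps or from a few large ones. A few long audits detect the first case, and many short audits detect the second.

Each component keeps a distribution $p_i$, initially an arbitrary point mass. Let $h(k,n)=C_k\sqrt{6\ell/n}$. A **$(k,n)$-trial** on component $i$ is the following shift-invariant algorithm.

* Alternate between a fresh copy of $\mathcal A_{k,i}$ and draws from $p_i$. The copy sees only its own rewards.
* Let $\Sigma_t$ be the sum of the first $t$ reward differences, candidate minus $p_i$. If $\Sigma_t<-2nh(k,n)$ at some $t\le n$, stop with score $g=-\infty$.
* Otherwise stop after $n$ pairs with score $g=\Sigma_n/n$. Let $p_i'$ be the empirical distribution of the candidate's $n$ actions.
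* After stopping, keep drawing from $p_i$.

A **$(k,n)$-stage on $U\subseteq[N]$** runs Algorithm 1 afresh for $2n\lceil c_0\ell\rceil$ blocks, where $c_0$ is the constant of Lemma 11. Components in $U$ run $(k,n)$-trials, and the others just draw from $p_i$. Idle actions are also drawn from $p_i$. An unfinished trial scores $-\infty$.

> **Algorithm 2: Audited Selection**
>
> Start with $m=L=1$ and repeat the following *pass*.
> 1. Run an $(m,L)$-stage on $[N]$. Replace $p_i$ by $p_i'$ wherever the score exceeds $h(m,L)$.
> 2. For each $k\ge m$ and $n\in\{1,4,16,\dots,L\}$, run a $(k,n)$-stage on a random set. The set contains each component independently with probability $\min\{1,\ell\sqrt{L/n}/(N+C_k)\}$. Raise an alarm if some score exceeds $4h(k,n)$.
> 3. If there was an alarm and $m<M$, increase $m$ by one. Otherwise multiply $L$ by 4.

**Theorem 4.** *Suppose candidate $J$ is well-specified, and let $\Gamma=NC_J+C_J^2$. Algorithm 2, which does not know $J$, satisfies*
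$$\mathbb E[\mathrm{Regret}]\le cM^2\ell^5\;\Gamma\sqrt T\,\Big(1+\min\big\{B,\ \Gamma/\sqrt T\big\}\Big).$$

For the usual doubling grid of constants, $M=O(\log T)$. We then get (3) whenever $B\le1$ or $\Gamma\le\sqrt T$.

## 6 Examples and Optimality

### 6.1 Minimax Regret Is Additive

Write $V_T(\mathcal F)$ for the minimax expected regret of a class $\mathcal F$ under standard Gaussian noise. Write $\bigoplus_i\mathcal F_i$ for the class of sums $\sum_i r_i(x_i)$ with $r_i\in\mathcal F_i$.

**Corollary 5.** *Let the $X_i$ be finite. Let each $\mathcal F_i$ be closed under adding constants, and suppose $B\le1$ throughout $\bigoplus_i\mathcal F_i$. Then*
$$\sum_iV_T(\mathcal F_i)\le V_T\Big(\bigoplus_i\mathcal F_i\Big)\le c\sum_iV_T(\mathcal F_i).$$

The classes may be of different kinds, such as linear, concave or Lipschitz. Their minimax rates need not be known.

### 6.2 Unknown Smoothness

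Suppose $X_i=[0,1]$ and $|r_i(x)-r_i(x')|\le|x-x'|^\beta$ for a common unknown $\beta\in[\frac12,1]$. The minimax rate for known $\beta$ is $NT^{(\beta+1)/(2\beta+1)}$ up to logarithms [13]. For $N=1$, no algorithm attains it for all $\beta$ [25]. Cai and Pu [13] obtain adaptivity under a self-similarity assumption.

Take as candidates discretized UCB [26] with doubling restarts, for values of $\beta$ spaced $1/\log T$ apart. Then $C_J=\tilde O(T^{1/(4\beta+2)})\le\tilde O(T^{1/4})$. With $N=\lceil T^{1/4}\rceil$ components, $\Gamma=\tilde O(NC_J)\le\tilde O(\sqrt T)$. So Theorem 4 attains the minimax rate, up to logarithms, for every $\beta\in[\frac12,1]$ at once and with no further assumption.

### 6.3 Preference Feedback

The emulator is useful even for $N=1$. In a Bradley–Terry dueling bandit we play a pair $(x,x')$, suffer regret $\Delta(x)+\Delta(x')$, and see a sign with mean $\tanh\frac{r(x)-r(x')}2$.

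**Corollary 6.** *Every shift-invariant algorithm, on any action set, can be run on Bradley–Terry feedback with expected regret at most $c\,\mathbb E[\mathrm{Reg}(T)]$ on every instance with gaps at most 1.*

### 6.4 Lower Bounds

The start-up term in Theorem 1 cannot be dropped.

**Proposition 7.** *Let $T=N\ge2$. There is a family of instances with two-armed components, and there are base algorithms, such that $R_T=O(N\log N)$ and $Q_T=O(N^2\log N)$ throughout the family. Yet every algorithm has expected regret $\Omega(N^2/\log N)$ on some member.*

The term $NC_J\sqrt T$ in (3) is needed even when $J$ is known, by the lower bound of Corollary 5 for $K$-armed components. The other term is needed too.

**Theorem 8.** *Let $\rho\ge1$, $K\ge2048\rho^2N$ and $T\ge K^2$. There is a family of instances with $B\le1$, and there are two candidates with $C_1=1$ and $C_2=\tilde O(\sqrt K)$, with the following property. Suppose an algorithm has expected regret at most $\rho N\sqrt T$ whenever candidate 1 is well-specified. Then it has expected regret at least $K\sqrt T/(1000\rho)$ on some instance where candidate 2 is well-specified.*

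## 7 Conclusion

Stochastic bandit algorithms can be added at a constant-factor cost, and in a sum the price of model selection is paid only once. Three limitations remain. Our emulator repeats actions, so it does not cover contextual base algorithms. Its constants are far from practical. Finally, Theorem 4 requires one candidate to be well-specified on every component, and its dependence on $M$ is probably not optimal.

## A Lemmas for the Analysis of Algorithm 1

We first show that a smooth function of a mean has a bounded unbiased estimator. Its sample size does not depend on the data, so all components can share it.

**Lemma 9.** *Let $F:\mathbb R^d\to\mathbb R$ be smooth, compactly supported and nonzero. There are an integer $c_F$, a random pair $(\omega,K)$ with $\mathbb EK<\infty$, and a function $\Phi$ with $|\Phi|\le c_F$, such that*
$$\mathbb E\,\Phi(\omega,W_1,\dots,W_K)=F(\mathbb EW_1)$$
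*for every i.i.d. sequence $(W_j)$ in the unit ball that is independent of $(\omega,K)$.*

*Proof.* By Fourier inversion, $F(v)=\int f(\omega)e^{\mathrm i\langle\omega,v\rangle}d\omega$ with $f$ rapidly decreasing. Let $Z=\int|f|$. Draw $\omega$ with density $|f|/Z$, and then $K\sim\mathrm{Poisson}(1+|\omega|^2)$. Thus $\mathbb EK<\infty$. The numbers
$$\gamma_j=\frac{|\omega|^2+\mathrm i\langle\omega,W_j\rangle}{1+|\omega|^2}$$
have modulus at most 1. The Poisson generating function gives
$$\mathbb E\Big[\prod_{j\le K}\gamma_j\,\Big|\,\omega\Big]=\exp\big(-1+\mathrm i\langle\omega,\mathbb EW_1\rangle\big).$$
Take $\Phi=eZ\,\mathrm{Re}\big[\frac{f(\omega)}{|f(\omega)|}\prod_{j\le K}\gamma_j\big]$ and $c_F=\lceil eZ\rceil$. ∎

**Lemma 10 (comparison block).** *There is a universal $\kappa>0$, with $1/\kappa$ an integer, for which the following holds. Given $(x_i,x_i',z_i)_{i\le N}$, let $d_i=r_i(x_i)-r_i(x_i')$ and $P=\sum_id_i^2$. There is a procedure, not knowing the $d_i$, that plays at least one round and returns signs $\sigma_i\in\{\pm1\}$ with $\mathbb E\sigma_i=\kappa d_i$. It has finite expected length, and its expected regret is at most*
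$$c\sum_i\big(\Delta_i(x_i)+\Delta_i(x_i')\big)+c(1+P)\sum_i\Delta_i(z_i).$$

*Proof.* To *measure* a set $S\subseteq[N]$, draw independent uniform signs $\xi_i$ and play two rounds. Each $i\in S$ plays $x_i$ and then $x_i'$ if $\xi_i=1$, and the reverse otherwise. Each $i\notin S$ plays $z_i$ twice. Let $Y$ be the first reward minus the second.

With bounded rewards, measure $[N]$ once. Then $|Y|\le1$ and $\mathbb E[\xi_iY]=d_i$, so we draw $\sigma_i$ with conditional mean $\kappa\xi_iY$.

Now consider additive noise, with characteristic function $\phi$. Here $Y=\sum_{j\in S}\xi_jd_j+\eta-\eta'$ and $|d_j|\le1$. For $|u|\le1$ and $i\in S$, independence gives
$$\mathbb E\cos uY=|\phi(u)|^2\prod_{j\in S}\cos ud_j\ge0,\qquad \mathbb E[\xi_i\sin uY]=\tan(ud_i)\,\mathbb E\cos uY. \tag{6}$$
A *probe* consists of a pilot followed by a sweep.

*Pilot.* For $k=0,1,\dots$, measure a random set containing each component independently with probability $2^{-k}$. Then stop with probability
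$$\psi(Y)=\int_{-1}^1(1-|u|)\cos(uY)\,du=\Big(\frac{\sin(Y/2)}{Y/2}\Big)^2 .$$
Let $k^*$ be the stopping level, and put $P_k=2^{-k}P$.

Since $1-\cos v\ge v^2/3$ on $[-1,1]$, at level $k$ we have
$$\mathbb E\cos uY\le\prod_j\big(1-2^{-k}(1-\cos ud_j)\big)\le e^{-u^2P_k/3}.$$
So the chance of stopping at level $k$ is at most $\sqrt{3\pi/P_k}$. Summing a geometric series,
$$\Pr[P_{k^*}>500]\le\frac{\sqrt{3\pi/500}}{1-2^{-1/2}}<\frac12. \tag{7}$$
Conversely, $\psi(y)\ge1-y^2/12$ and $\mathbb EY^2\le2+P_k$. Hence every level with $P_k\le1$, once reached, stops with probability at least $3/4$. If $k_0$ is the first such level, then
$$\mathbb E\,2^{k^*}\le2^{k_0}\sum_{j\ge0}2^j4^{-j}\le4(1+P). \tag{8}$$

*Sweep.* Assign the components independently and uniformly to $2^{k^*}$ groups, and measure every group. With $\lambda=1/25$, let $W_i=(\cos\lambda Y,\ \xi_i\sin\lambda Y)$, computed from the group containing $i$. This is a unit vector. By (6),
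$$\mathbb EW_i=(a_i,\ a_i\tan\lambda d_i)$$
for some number $a_i$.

Given $k^*$, the first coordinate of $W_i$ has nonnegative mean by (6). That mean is also at least $1-\lambda^2(3+P_{k^*})/2$, which exceeds $1/2$ when $P_{k^*}\le500$. So (7) gives $a_i\ge1/4$.

*The block.* Fix a smooth compactly supported $F$ that equals $\lambda^{-1}\arctan(v_2/v_1)$ on the part of the unit disk with $v_1\ge1/4$. Then $F(\mathbb EW_i)=d_i$ for every $i$.

Draw a single pair $(\omega,K)$ as in Lemma 9 and run $K+1$ independent probes. For each $i$, evaluate $\Phi$ on its first $K$ vectors, and draw $\sigma_i$ with conditional mean $\Phi/c_F$. Then $\mathbb E\sigma_i=\kappa d_i$ with $\kappa=1/c_F$.

In one probe, component $i$ belongs to at most $1+\sum_k2^{-k}=3$ measured sets in expectation. The probe lasts $2(k^*+1+2^{k^*})$ rounds, which has mean at most $16(1+P)$ by (8). Multiplying by $\mathbb EK+1$ gives the regret bound. ∎

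**Lemma 11.** *From i.i.d. signs with unknown mean $\kappa\mu$, one can generate an exact $\mathcal N(\mu,1/36)$ variable. The number $\tau\ge1$ of signs read satisfies $\Pr[\tau>c_0u]\le e^{-u}$ for all $u\ge1$, where $c_0\ge2$ is universal.*

*Proof.* Let $\nu=\kappa\mu$. In one attempt, draw $V$ with density proportional to $e^{-v^2/2+|v|}$ and read $\mathrm{Poisson}(2|V|)$ signs. Accept if all of them equal $\operatorname{sgn}V$. Given $V=v$, the acceptance probability is
$$\exp\Big(-2|v|\,\frac{1-\nu\operatorname{sgn}v}{2}\Big)=e^{-|v|+\nu v}.$$
So an accepted value has law $\mathcal N(\nu,1)$. Average $36/\kappa^2$ accepted values and divide by $\kappa$. Read one extra sign to ensure $\tau\ge1$.

The attempts are i.i.d., and each succeeds with probability at least $\sqrt{2\pi}/\int e^{-v^2/2+|v|}dv$. The number of signs in an attempt has a fixed law with finite exponential moments. Chernoff bounds for the number of attempts and for their total length give the tail bound. ∎

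In the next two lemmas, idle actions may be chosen by any rule that is independent of the replay draws given the past.

**Lemma 12.** *Equation (5) defines a valid covariance. For each emulator, the sequence $(x_t,\ y_t-y_1)_{t\ge1}$ has the same law as in a solo run.*

*Proof.* Let $\alpha_s=2/(s+1)$, so that $\sum_s\alpha_s^2<3$. For a finitely supported sequence $v$ with sum $V$,
$$6\sum_tv_t\zeta_t=\sum_se_s\Big(v_s+\alpha_sV-\alpha_s\sum_{t\le s}v_t\Big).$$
Hardy's inequality states that $\sum_s(\frac1s\sum_{t\le s}v_t)^2\le4|v|^2$, where $|v|$ is the Euclidean norm. The coefficients above therefore have norm at most $5|v|+\sqrt3|V|$. By Cauchy–Schwarz,
$$\mathrm{Var}\Big(\sum_tv_t\zeta_t\Big)\le\frac{28}{36}\big(|v|^2+V^2\big).$$
Hence (5) is positive semidefinite.

Fix a component and drop its index. Condition on the private randomness of all emulators and on everything before the current block. By Lemma 10, a sign delivered during step $t$ then has mean $\kappa(r(x_t)-r(q_{t-1}))$. This mean determines the sign's law and depends only on the emulator's own history. So the emulator evolves as if step $t$ were served by fresh i.i.d. signs with this mean.

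By Lemma 11, the variable
$$e_t=6\big(G_t-r(x_t)+r(q_{t-1})\big)$$
is standard normal given the seed, $w$ and all earlier steps. Thus $(e_t)$ is i.i.d. and independent of the seed and $w$.

The replay weights satisfy $r(q_s)-r(q_{s-1})=\alpha_s(r(x_s)-r(q_{s-1}))$. Telescoping gives
$$y_t=r(x_t)-r(x_1)+\zeta_t+w_t .$$
The Gaussian sequence $\zeta+w$ is independent of the seed. By (5), it has the law of $(\epsilon_0+\epsilon_t)_{t\ge1}$ for i.i.d. standard normals $\epsilon_0,\epsilon_1,\dots$. By shift-invariance, the constant $\epsilon_0-r(x_1)$ changes neither the actions nor the reward differences. ∎

For emulator $i$, let $u_{i,t}=\Delta_i(x_t)+\Delta_i(q_{t-1})$. Define
$$H_b=\sum_iu_{i,t_i(b)},\qquad S_n=\sum_{b\le n}H_b .$$
Let $I_b$ be the expectation of $\sum_i\Delta_i(z_i)$ in block $b$, given the past.

**Lemma 13.** *Given the past, block $b$ has expected regret at most $c(H_b+I_b+\min\{B,H_b\}I_b)$. Moreover, $\|S_n\|_p\le c\sum_i\|\mathrm{Reg}_i(n)\|_p$ for $p\in\{1,2\}$.*

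*Proof.* We have $P\le B$ and $d_i^2\le\Delta_i(x_i)+\Delta_i(x_i')$. So $P$ has conditional mean at most $\min\{B,H_b\}$. It is conditionally independent of the idle actions, and Lemma 10 gives the first claim.

Since $\sum_{t\ge s}2s/(t(t+1))=2$ and $q_0$ is concentrated on $x_1$,
$$\sum_{t\le n}u_{i,t}\le4\sum_{t\le n}\Delta_i(x_t). \tag{9}$$
By Lemma 12, the right side has the law of $4\,\mathrm{Reg}_i(n)$.

Let $\tau_{i,t}\ge1$ be the number of blocks in step $t$ of emulator $i$. Then $S_n\le\sum_i\sum_{t\le n}\tau_{i,t}u_{i,t}$. Given that emulator's seed, $w$ and earlier steps, $u_{i,t}$ is determined and $\tau_{i,t}$ has second moment at most $c$. Together with (9), this proves the case $p=1$.

For $p=2$, split $\sum_{t\le n}\tau_{i,t}u_{i,t}$ into its predictable part and a martingale. The predictable part is at most $c\sum_tu_{i,t}$. The martingale has second moment at most $c\,\mathbb E\sum_tu_{i,t}^2\le c\,\mathbb E(\sum_tu_{i,t})^2$. Apply (9) and then the triangle inequality over $i$. ∎

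## B Proof of Theorem 1

The claim about laws is Lemma 12.

Gaps are nonnegative and every block lasts at least one round, so it suffices to bound the regret of $T$ blocks. The idle rule gives $I_b\le\frac2b\sum_{b/2<b'\le b}H_{b'}$. Hence
$$\sum_{b\le T}I_b\le\sum_{b'\le T}H_{b'}\sum_{b'\le b<2b'}\frac2b\le2S_T .$$
Also $I_b\le2S_b/b$. Grouping the blocks with $2^{k-1}<b\le2^k$ gives
$$\sum_{b\le T}H_bI_b\le4\sum_{k=0}^{\lceil\log_2T\rceil}2^{-k}S_{\min\{2^k,T\}}^2 .$$
By Lemma 13, these two sums have expectations at most $cR_T$ and $cQ_T$, and $\mathbb ES_T\le cR_T$. Summing the per-block bound of Lemma 13 proves the theorem. ∎

## C Proof of Theorem 4

**One trial.** By Lemma 12 we may analyze a trial as a solo run. Drop the component index and write $h=h(k,n)$. Let $x_1,x_2,\dots$ be the candidate's actions. The process
$$\Sigma_t-\sum_{s\le t}\big(\Delta(p)-\Delta(x_s)\big)$$
is a martingale whose increments are sub-Gaussian with variance proxy at most 3. With probability at least $1-2\delta$, it stays within $\pm\sqrt{6n\ell}$, and hence within $\pm nh$, for all $t\le n$.

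Call the trial *good* if this happens and if, in the case $k=J$, the candidate's regret is at most $nh$. A trial is good with probability at least $1-3\delta$. A good trial, run to its end, has two properties.

* **(a)** If $g>-\infty$, then $|g-(\Delta(p)-\Delta(p'))|\le h$.
* **(b)** If $k=J$, then $g>-\infty$ and $\Delta(p')\le h$. Hence $g\ge\Delta(p)-2h$.

On the martingale event, the stopping rule ensures $\sum_s(\Delta(x_s)-\Delta(p))\le3nh+1$, where the sum is over all of the candidate's rounds. Off that event the sum is at most $n$. Therefore, for any candidate, any $n\le T$ and any $n'\ge2n$, the trial's expected solo regret over $n'$ rounds is at most
$$n'\Delta(p)+5nh. \tag{10}$$

**One stage.** Let $D=\sum_i\Delta_i(p_i)$ at the start of a stage, and let $n'=2n\lceil c_0\ell\rceil$. Every block of the stage has $I_b=D$. Lemma 13 and (10) give $\mathbb ES_{n'}\le c(n\ell D+|U|nh)$. Given the past and $U$, the stage's expected regret is therefore at most
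$$c\big(n\ell D+|U|\,n\,h(k,n)\big)\big(1+\min\{B,D\}\big). \tag{11}$$

**Failures.** A completed pass with parameter $L$ takes at least $4L$ rounds. So every pass begun within the horizon has $L\le T$, and there are at most $M+\ell$ such passes.

After step 1 of a pass, define
$$E_n=\{i:\Delta_i(p_i)>6h(J,n)\}.$$
A stage *fails* if one of its trials is unfinished or not good. A $(J,n)$-stage in step 2 also fails if $|E_n|\ge(N+C_J)\sqrt{n/L}$ and its random set misses $E_n$. This last event has probability at most $e^{-\ell}=\delta$.

By Lemma 11, a given trial is unfinished with probability at most $2n\delta$. So each stage fails with probability at most $6NT\delta$. At most $T$ stages begin within the horizon, and the regret never exceeds $NT$. Failures therefore contribute at most $6N^2T^3\delta\le1$ to the expected regret. It remains to sum (11) over stages that are not preceded by a failure.

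**The index $m$ never passes $J$.** Suppose $m=J$. By (b), step 1 leaves $\Delta_i(p_i)\le3h(J,L)$ for all $i$, whether or not $p_i$ is replaced. By (a), every score in step 2 is then at most $3h(J,L)+h(k,n)\le4h(k,n)$. So there is no alarm. In particular, $L$ increases only after a pass without an alarm.

**The total gap is small.** By (a), replacements only decrease $D$. Consider a pass without an alarm. By (b), a $(J,n)$-trial in step 2 on a member of $E_n$ would have raised one. Hence $|E_n|<(N+C_J)\sqrt{n/L}$ for every $n$.

The set $E_1$ is empty, and members of $E_n\setminus E_{n/4}$ have gap at most $12h(J,n)$. Also $h(J,n)\sqrt{n/L}=h(J,L)$, and there are at most $\ell$ values of $n$. Therefore
$$D\le6Nh(J,L)+12\ell(N+C_J)h(J,L)\le c\,\ell^{3/2}\,\Gamma/\sqrt L .$$
After doubling $c$, the last bound holds throughout every pass with parameter $L$. For $L=1$ it follows from $D\le N$.

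**Summation.** We bound the first factor of (11) over one pass.

* The values of $n$ sum to at most $3ML$. So the terms $n\ell D$ total at most $cM\ell^{5/2}\Gamma\sqrt L$.
* Step 1 contributes $NLh(m,L)\le cNC_J\sqrt{\ell L}$.
* Each of the at most $M\ell$ stages in step 2 contributes, in expectation over $U$, at most
$$N\,\frac{\ell\sqrt{L/n}}{N+C_k}\,C_k\sqrt{6\ell n}\le cN\ell^{3/2}\sqrt L .$$

Including the second factor of (11), one pass costs at most
$$cM\ell^4\,\Gamma\big(\sqrt L+\min\{B\sqrt L,\Gamma\}\big).$$
Use $L\le T$ and multiply by $M+\ell$. ∎

## D Proofs for Section 6

**Proof of Corollary 5.** For the upper bound, take a nearly minimax algorithm for each $\mathcal F_i$. Precede it by the first action of an independent copy, and subtract that round's reward from all later rewards. The result is shift-invariant. The inner algorithm faces an independent random shift of $r_i$, which lies in $\mathcal F_i$. So the worst-case regret at most doubles, and Theorem 1 applies.

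For the lower bound, draw the $r_i$ independently from finitely supported priors $\pi_i$. A solo learner on component $i$ can simulate any algorithm for the sum. It samples the other $r_j$ itself and adds their values to its observations. Hence that algorithm's expected regret on component $i$ is at least the Bayes regret of $\pi_i$.

It remains to see that the supremum of this Bayes regret over $\pi_i$ is $V_T(\mathcal F_i)$. Describe a strategy by its probabilities of playing each action sequence, as functions of the rewards. For finite $X_i$, these form a convex, weak*-compact subset of a product of $L^\infty$ spaces. Expected regret is linear and continuous on this set, so Sion's minimax theorem applies. ∎

**Proof of Corollary 6.** Apply Lemma 9 to repeated duels, with $F(v)=2\operatorname{artanh}v$ on $[-\frac12,\frac12]$. This gives a sign with mean $(r(x)-r(x'))/c_F$ from $K+1$ duels between $x$ and $x'$. Use it as the comparison block, with $\kappa=1/c_F$ and no idling. By Lemmas 11–13, the expected regret is at most $c\,\mathbb ES_T\le c\,\mathbb E[\mathrm{Reg}(T)]$. ∎

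**Proof of Proposition 7.** The argument follows the information bound for coin weighing [27]. Let $r_i(x)=\mathbf 1\{x=\theta_i\}$, with $\theta$ uniform on $\{0,1\}^N$. Each base algorithm samples both arms $\lceil8\log T\rceil$ times and then commits to the better one. It errs with probability at most $T^{-2}$. So $\|\mathrm{Reg}_i(n)\|_2\le\min\{n,c\log T\}$, which gives the stated $R_T$ and $Q_T$.

One summed observation carries at most $\frac12\log(1+N^2)$ nats about $\theta$. Suppose $t-1\le N/(4\log(1+N^2))$. Let $\iota_i$ be the mutual information between $\theta_i$ and the history before round $t$. Independence of the $\theta_i$ gives $\sum_i\iota_i\le N/8$. By Pinsker's inequality and Cauchy–Schwarz, round $t$ has expected regret at least
$$\sum_i\Big(\frac12-\sqrt{\iota_i/2}\Big)\ge\frac N4 .$$
Sum over these rounds. ∎

**Proof of Theorem 8.** Let $X_i=\{0,\dots,K\}$ and $\varepsilon=K/(64\rho N\sqrt T)$. In the null instance, arm 0 has mean 0 and every other arm has mean $-\varepsilon$.

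In the instance $\theta=(a_i,s_i)_{i\le N}$, we add $2\varepsilon s_i$ to arm $a_i$ of component $i$. The $a_i\in[K]$ and $s_i\in\{\pm1\}$ are independent and uniform. Every instance has $B\le9N\varepsilon^2\le1$.

Candidate 1 always plays arm 0 and is well-specified on the null instance. Candidate 2 is UCB, which is well-specified on all these instances with $C_2=\tilde O(\sqrt K)$.

Let $Z$ count the pairs $(i,t)$ with $x_{i,t}\ne0$. The hypothesis gives $\mathbb E_0Z\le\rho N\sqrt T/\varepsilon\le NT/32$, where $\mathbb E_0$ refers to the null instance. The random signs cancel all cross terms in the divergence, so
$$\mathbb E_\theta\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)=\frac12\,\mathbb E_0\sum_t\mathbb E_\theta\Big(\sum_i2\varepsilon s_i\mathbf 1\{x_{i,t}=a_i\}\Big)^2=\frac{2\varepsilon^2}K\,\mathbb E_0Z\le\frac1{32}.$$

Consider the event that $Z<NT/4$ and at least half of the $s_i$ are positive. If the history is drawn from $\mathbb P_0$ independently of $\theta$, this event has probability at least $\frac78\cdot\frac12$. By Pinsker's inequality for the joint laws, it has probability at least $\frac7{16}-\frac18=\frac5{16}$ when the history is drawn from $\mathbb P_\theta$.

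On this event, components with $s_i=1$ play arm 0 at least $NT/4$ times in total, each time with gap $\varepsilon$. The regret averaged over $\theta$ is therefore at least $\frac5{64}NT\varepsilon\ge K\sqrt T/(1000\rho)$. ∎
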